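# Extremum Seeking Through a Schrödinger PDE with a Constrained Actuator: Polynomial Hulls and the Price of Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies extremum seeking (ES) through a boundary-actuated Schrödinger equation whose complex input is confined to a compact set $K$, as with a phase modulator or a quantizer. The input may leave $K$ only for transitions that take a vanishing fraction of the time, within a smoothly connected, nondegenerate set. The least long-run mean-square distance from the optimizer is shown to equal the value, at the optimizer, of the largest plurisubharmonic minorant of $\operatorname{dist}(\cdot,K)^2$. The error can therefore be made zero exactly on the *polynomial* hull of $K$, whereas low-pass actuators give the convex hull. A controller with noise-free state and cost measurements attains the least error for every unknown definite quadratic map. For a square quantizer, and an optimizer that is $D$ steps from saturation and bounded away from the quantizer levels, the least error is $\exp\big(-(1+o(1))(9\pi D^2)^{1/3}\big)$ as $D\to\infty$.

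## I. Introduction

Extremum seeking through partial differential equations (PDEs) has been developed for transport, diffusion and wave actuators [10]. Recent work includes unbiased designs [14], cost-only feedback for diffusion [6], and beam actuators [2]. Biazetto, de Andrade, Oliveira and Krstic [1] introduced the complex-valued problem, in which a quadratic map is driven through a Schrödinger equation. Their boundary input may take any complex value, and their probing signal of frequency $\omega$ has size proportional to $e^{\sqrt\omega}$. Complex inputs, however, are often produced by devices that can change only a phase, or that have finitely many levels.

The classical remedy for a nonconvex input set $K$ is fast switching, which replaces $K$ by its convex hull. This principle underlies relaxed controls [12], dither [15], mixed-integer PDE control [8] and sigma-delta modulation [5]. It relies on attenuation of high frequencies and can fail under boundary actuation. For example, Gugat and Leugering [7] showed that bang-bang controls of the wave equation reach a very restricted set of states. Polynomial hulls have appeared in control through frequency-domain $H^\infty$ design [13]. We know of no earlier work that identifies them as the set-points reachable by switching, or that determines the error which switching cannot remove in the Schrödinger equation.

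We ask which optimizers a constrained actuator can hold through the plant of [1], and how closely it can approach the others. The starting point is visible in Lemma 1 of [1], where the probing trajectory contains both a cosine and a hyperbolic cosine. These belong to opposite senses of rotation. The plant multiplies $e^{-i\omega t}$ by $1/\cosh\sqrt\omega$, which is exponentially small. It multiplies $e^{i\omega t}$ by $1/\cos\sqrt\omega$, whose modulus is at least one. Switching ripple is thus filtered only when it rotates clockwise.

Theorem 1 turns this observation into an exact formula for the least mean-square error. The lower bound covers aperiodic inputs and instantaneous jumps. The matching controller uses smooth transitions of vanishing time fraction and noise-free state and cost measurements. Theorem 2 finds the sharp exponent of the error for a square quantizer with many levels. The main external tool is Poletsky's disc formula [11].

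Section II states the problem. Section III constructs the controller, and Section IV proves the two theorems. Section V gives closed-form examples, and Section VI concludes.

## II. Problem Formulation

### A. Schrödinger Mathematical Model

Consider $n\ge1$ copies of the plant of [1], which treats $n=1$:

$$
u_t+iu_{xx}=0,\qquad u_x(t,0)=0,\qquad u(t,1)=\theta(t),\qquad u(0,\cdot)=u_0. \tag{1}
$$

The state space is $X=L^2(0,1;\mathbb C^n)$, with norm $\|\cdot\|$. The map input is $\Theta(t)=u(t,0)$. Put

$$
k_m=(m+\tfrac12)\pi,\qquad \mu_m=k_m^2=(2m+1)^2\mu_0,\qquad \Pi=2\pi/\mu_0 .
$$

For $v=\sum_{m\ge0}v_m\cos k_mx$, the free solution is $W(t)v=\sum_m e^{i\mu_mt}v_m\cos k_mx$. The group $W$ is unitary and $\Pi$-periodic. By Parseval's identity, its boundary trace satisfies

$$
\frac1\Pi\int_0^\Pi|(W(t)v)(0)|^2dt=2\|v\|^2. \tag{2}
$$

Inputs are bounded, right-continuous and locally of bounded variation, and are extended by zero to $t<0$. With $\mathbf 1$ the constant function, the solution of (1) is

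$$
u(t)=\theta(t)\mathbf 1+W(t)u_0-\int_{[0,t]}W(t-s)\mathbf 1\,d\theta(s). \tag{3}
$$

It is continuous in $X$. Its trace $\Theta$, taken term by term, lies in $L^2_{\rm loc}$ by (2) and Minkowski's inequality. Two solutions with the same input differ by a free solution.

### B. Control Problem

The measured cost is

$$
y=Q(\Theta)=y^*+\tfrac12\langle\Theta-\Theta^*,H(\Theta-\Theta^*)\rangle_{\mathbb R}, \tag{4}
$$

where $H$ is a definite symmetric operator on $\mathbb C^n\simeq\mathbb R^{2n}$. We assume (4) on all of $\mathbb C^n$. The parameters $y^*,\Theta^*,H$ are unknown. As in [1], the controller may use $y$ and the distributed state.

The actuator is described by nonempty compact sets $K\subset L\subset\mathbb C^n$. It can hold values in $K$ and pass through values in $L$.

**Assumption 1.** Any two points of $L$ are joined by a $C^\infty$ path in $L$, and $L$ lies in no complex affine hyperplane.

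For $n=1$, the second condition says that $L$ is not a point. For a quantizer with at least two levels one may take $L=\operatorname{conv}K$. For a circle or a circular arc one may take $L=K$, so that the constraint holds at all times.

An input is *admissible* if it takes values in $L$ and

$$
\lim_{T\to\infty}\frac1T\operatorname{meas}\{t\in[0,T]:\theta(t)\notin K\}=0 .
$$

The objective is to minimize

$$
J=\limsup_{T\to\infty}\frac1T\int_0^T|\Theta(t)-\Theta^*|^2dt .
$$

If $\lambda_-$ and $\lambda_+$ are the extreme eigenvalues of $|H|$, the upper long-run average of $|y-y^*|$ lies between $\lambda_-J/2$ and $\lambda_+J/2$.

## III. Extremum Seeking Boundary Control Design

### A. The Envelope of the Actuator Set

For a periodic function $g$, let $\|g\|_{\rm av}$ be its root mean square over a period. Let $Pg$ be its orthogonal projection onto the Fourier modes of index $k\ge0$. Write $d_K=\operatorname{dist}(\cdot,K)$ and define

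$$
E_K(z)=\inf_f\frac1{2\pi}\int_0^{2\pi}d_K\big(f(e^{-i\phi})\big)^2d\phi, \tag{5}
$$

where $f:\mathbb C\to\mathbb C^n$ ranges over holomorphic polynomials with $f(0)=z$. The polynomial hull of $K$ is

$$
\widehat K=\{z:|q(z)|\le\max\nolimits_K|q|\ \text{ for all holomorphic polynomials }q\}.
$$

For $n=1$, it is the union of $K$ and the bounded components of its complement.

We use two published results. For $n=1$, plurisubharmonic means subharmonic.

- **(F1)** If $\varphi\ge0$ is continuous on $\mathbb C^n$, the infimum (5), with $\varphi$ in place of $d_K^2$, is the largest plurisubharmonic function below $\varphi$. This is Poletsky's formula [11]; see also [3]. It is usually stated for maps holomorphic near the closed disc, which Taylor polynomials approximate uniformly.
- **(F2)** If $z\in\widehat K$ and $v$ is plurisubharmonic on $\mathbb C^n$, then $v(z)\le\max_Kv$ [9, Theorem 4.3.4].

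**Lemma 1.** *Let $z\in\mathbb C^n$.*

*(a) Every square-integrable periodic $p$ satisfies $\sqrt{E_K(z)}\le\|P(p-z)\|_{\rm av}+\|d_K(p)\|_{\rm av}$.*

*(b) $E_K(z)=\inf\|P(p-z)\|_{\rm av}^2$, the infimum being over periodic $K$-valued step functions $p$.*

*(c) $E_K(z)=0$ if and only if $z\in\widehat K$.*

*Proof.* (a) Rescale the period to $2\pi$. The function $g=p-P(p-z)$ has mean $z$ and no positive frequencies. Its Fourier partial sums are therefore competitors in (5). Since $d_K$ is 1-Lipschitz,

$$
\sqrt{E_K(z)}\le\|d_K(g)\|_{\rm av}\le\|d_K(p)\|_{\rm av}+\|p-g\|_{\rm av}.
$$

(b) One inequality follows from (a). For the other, let $g(\phi)=f(e^{-i\phi})$ be a competitor in (5). Divide the period into intervals on which $g$ oscillates by at most $\eta$. On each interval, let $p$ be a point of $K$ nearest to one value of $g$. Then $|p-g|\le d_K(g)+2\eta$. Since $P(g-z)=0$,

$$
\|P(p-z)\|_{\rm av}=\|P(p-g)\|_{\rm av}\le\|d_K(g)\|_{\rm av}+2\eta .
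$$

(c) The function $E_K$ is nonnegative, plurisubharmonic and zero on $K$. By (F2) it vanishes on $\widehat K$. If $z\notin\widehat K$, choose $q$ with $|q(z)|>1>\max_K|q|$. The continuous plurisubharmonic function $\log^+|q|$ vanishes near $K$ and grows at most logarithmically. Hence $c\log^+|q|\le d_K^2$ for some $c>0$, and (F1) gives $E_K(z)>0$. ∎

### B. Modulation Signal

The profile from Lemma 1 must be played at a frequency where its main positive harmonics have gain near one and all remaining harmonics avoid resonance.

**Lemma 2.** *Let Assumption 1 hold, $z\in\mathbb C^n$ and $\varepsilon>0$. There is a smooth solution $R$ of the PDE in (1), with $R_x(t,0)=0$ and time period at most $\Pi$, such that:*

- *$S(t)=R(t,1)$ takes values in $L$, and lies outside $K$ for at most a fraction $\varepsilon$ of each period;*
- *$\|R(\cdot,0)-z\|_{\rm av}^2\le E_K(z)+\varepsilon$.*

*Proof.* Take a nearly optimal step function in Lemma 1(b). Replace each jump by a sufficiently brief smooth path in $L$, parametrized to be constant near its ends. This gives a smooth $L$-valued function $p(\phi)=\sum_kp_ke^{ik\phi}$ that lies outside $K$ for at most a fraction $\varepsilon$ of the period and satisfies

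$$
\|P(p-z)\|_{\rm av}^2\le E_K(z)+\varepsilon/2 .
$$

Fix $\eta\in(0,\frac12)$ and an integer $\ell>1+2\pi/\eta$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $s_0$ with $\operatorname{dist}(\sqrt k\,s_0,2\pi\mathbb Z)\le\eta$ for $1\le k\le\ell$. On $I=[s_0,s_0+\eta/\sqrt\ell]$ we then have

$$
\cos(\sqrt k\,s)\ge\cos2\eta\qquad(1\le k\le\ell).
$$

For $k>\ell$, the set where $|\cos(\sqrt k\,s)|<k^{-2}$ consists of intervals of length at most $\pi k^{-5/2}$, with centers $\pi/\sqrt k$ apart. Its intersection with $I$ has measure at most

$$
k^{-2}\big(|I|+2\pi/\sqrt k\big)\le k^{-2}(1+2\pi/\eta)|I| .
$$

The sum over $k>\ell$ is less than $|I|$. Thus some $s\in I$ satisfies $|\cos(\sqrt k\,s)|\ge k^{-2}$ for every $k>\ell$. Set $\omega=s^2$ and

$$
R(t,x)=\sum_{k\in\mathbb Z}p_ke^{ik\omega t}\,\frac{\cos(\sqrt{k\omega}\,x)}{\cos\sqrt{k\omega}} . \tag{6}
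$$

For $k<0$ the cosines are hyperbolic cosines. The coefficients $p_k$ decay faster than any power, so $R$ is a smooth solution with $R(t,1)=p(\omega t)$. Moreover,

$$
\|R(\cdot,0)-z\|_{\rm av}^2\le\frac{\|P(p-z)\|_{\rm av}^2}{\cos^22\eta}+\sum_{k>\ell}k^4|p_k|^2+\frac{\|p\|_{\rm av}^2}{\cosh^2s_0}.
$$

Choose $\eta$ small, then $\ell$ large, then $s_0\ge k_0$ large. ∎

### C. Steering Within the Constraint

Free oscillations do not decay, so the state must be brought near the orbit (6) with inputs in $L$.

**Lemma 3.** *Let Assumption 1 hold. Given $v,v'\in X$, $a,a'\in L$ and $\varepsilon>0$, there is a Lipschitz $L$-valued input on a finite interval that starts at $a$, ends at $a'$, and moves the state from $v$ to within $\varepsilon$ of $v'$.*

*Proof.* Write $\mathbf 1=\sum_mb_m\cos k_mx$, where $b_m=2(-1)^m/k_m$. Since $W(\Pi)$ is the identity, a Lipschitz input of duration $\Pi$ changes the state by a vector $\Delta(\theta)$ that does not depend on the initial state. By (3),

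$$
\Delta(\theta)_m=-i\mu_mb_m\int_0^\Pi e^{-i\mu_mt}\theta(t)\,dt,\qquad \|\Delta(\theta)\|\le2\int_0^\Pi|\dot\theta|\,dt. \tag{7}
$$

These increments add under concatenation, and $\Delta$ vanishes on constants.

Every difference of points of $L$ is an integral of tangent vectors to smooth paths in $L$. By Assumption 1, there are therefore smooth paths $\gamma_1,\dots,\gamma_n$ in $L$, defined near $0$, whose tangents $\gamma_l'(0)$ form a complex basis. Join $a,\gamma_1(0),\dots,\gamma_n(0),a'$ in this order by smooth $L$-valued inputs of duration $\Pi$. Let $w$ be the sum of their increments.

Approximate $v'-v-w$ within $\varepsilon/2$ by $\sum_l\gamma_l'(0)\varphi_l$, where each $\varphi_l$ is a finite complex combination of the functions $\cos k_mx$. By the scalar version of (7), $\varphi_l=\Delta(r_l)$ for a real trigonometric polynomial

$$
r_l(t)=\sum_m2\operatorname{Re}\big(\alpha_{lm}(e^{i\mu_mt}-1)\big).
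$$

When the input reaches $\gamma_l(0)$, insert $j$ periods of $\gamma_l(r_l(t)/j)$. As $j\to\infty$,

$$
j\big(\gamma_l(r_l/j)-\gamma_l(0)\big)\to\gamma_l'(0)r_l\quad\text{in }C^1 .
$$

By (7), the inserted increment tends to $\gamma_l'(0)\varphi_l$. Take $j$ large. ∎

### D. Identification of the Map

**Lemma 4.** *Fix $a\in K$. There are $v^\circ\in X$ and $\varepsilon_0>0$ with the following property. If the state starts within $\varepsilon_0$ of $a\mathbf 1+v^\circ$ and $\theta=a$ on $[0,\Pi]$, then the record of $(\Theta,y)$ on $[0,\Pi]$ determines $Q$.*

*Proof.* Each $9^j\mu_0$ is one of the $\mu_m$. Choose $v^\circ$ so that its free trace $g$ has components

$$
g_l(t)=e^{i9^{2l}\mu_0t}+e^{i9^{2l+1}\mu_0t},\qquad 1\le l\le n.
$$

Base-9 expansions with digits in $\{-4,\dots,4\}$ are unique. Hence each monomial of degree one or two in $(g,\bar g)$ contains a nonzero frequency that occurs in no other such monomial. It follows that no nonzero real polynomial of degree at most two vanishes along $a+g$.

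The same holds for all signals sufficiently close to $a+g$ in $L^2(0,\Pi)$. Otherwise, polynomials with unit coefficient norm would vanish almost everywhere along signals converging to $a+g$. On a subsequence, the polynomials converge and the signals converge almost everywhere, which is a contradiction.

By (2), for small $\varepsilon_0$ the linear equations $Q(\Theta(t))=y(t)$ therefore determine the coefficients of $Q$. ∎

### E. Extremum Seeking Control Law

**Stage 0.** Use Lemma 3 to prepare the experiment of Lemma 4. Run it and compute $\Theta^*$. Let $R_j,S_j$ be given by Lemma 2 with $z=\Theta^*$ and $\varepsilon=1/j$.

**Stage $j\ge1$.** First make a *transfer*. Using Lemma 3, move the input to $S_j(0)$ and the state to $R_j(0,\cdot)+w_j$, with $\|w_j\|\le1/j$. Then make a *hold*. Apply $S_j$ for a whole number of its periods, of total duration $T_j$.

It remains to choose $T_j$. Whatever its value, the hold ends with input $S_j(0)$ and with the state in the compact set

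$$
\{R_j(0,\cdot)+W(t)w_j:0\le t\le\Pi\}.
$$

Take a finite net of this set and apply Lemma 3 to each of its points, both with tolerance $1/(2j+2)$. Since $W$ is unitary, one of the resulting finitely many inputs performs the next transfer.

Consequently, some number $M_{j+1}\ge1$, independent of $T_j$, bounds both the duration of that transfer and its integral of $|\Theta-\Theta^*|^2$. Let $M_1\ge1$ bound the same quantities for everything before the first hold. At the start of hold $j$, choose

$$
T_j\ge j\,(M_1+\dots+M_{j+1}). \tag{8}
$$

## IV. Performance and Convergence Analysis

### A. The Least Error

A bounded input can make the state grow by resonance. The next lemma controls the state in the mean whenever $J$ is finite.

**Lemma 5.** *If $\theta$ is bounded and $\int_0^T|\Theta|^2dt=O(T)$ as $T\to\infty$, then $\int_0^T\|u(t)\|^2dt=O(T)$.*

*Proof.* Subtracting $W(t)u_0$ and using (2), we may assume $u_0=0$. We show that, for $\sigma>0$,

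$$
\int_0^\infty e^{-2\sigma t}\|u\|^2dt\le\int_0^\infty e^{-2\sigma t}\big(|\theta|^2+|\Theta|^2\big)dt. \tag{9}
$$

Suppose first that $\theta$ is smooth on $\mathbb R$, vanishes for $t\le0$, and has bounded derivatives. Integration by parts in (3) shows that $u$ and $u_t$ grow at most linearly in $H^2$. On the line $\operatorname{Re}\lambda=\sigma$, the Laplace transforms satisfy

$$
\hat u(\lambda,x)=\hat\Theta(\lambda)\cos\kappa x,\qquad \hat\theta(\lambda)=\hat\Theta(\lambda)\cos\kappa,\qquad\kappa^2=-i\lambda .
$$

For $0\le x\le1$,

$$
|\cos\kappa x|^2\le1+\sinh^2(\operatorname{Im}\kappa)\le1+|\cos\kappa|^2 .
$$

Thus $|\hat u|^2\le|\hat\Theta|^2+|\hat\theta|^2$, and Plancherel's theorem gives (9).

For general $\theta$, convolve $\theta,u,\Theta$ in time with a smooth probability density supported in $(0,\delta)$. By (3), this produces a solution of the preceding type. It does not increase the right side of (9). Fatou's lemma gives (9) as $\delta\to0$. Finally, take $\sigma=1/T$, for which the right side is $O(T)$. ∎

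**Theorem 1.** *Consider (1) and (4) under Assumption 1, with any $u_0\in X$.*

*(i) Every admissible input satisfies $J\ge E_K(\Theta^*)$, even if it is chosen with full knowledge of the map.*

*(ii) With noise-free measurements of $u$ and $y$, and without knowledge of $y^*,\Theta^*,H$, the law of Section III-E generates a locally Lipschitz admissible input with $J=E_K(\Theta^*)$.*

*(iii) Some admissible input makes the time average of $|y-y^*|$ tend to zero if and only if $\Theta^*\in\widehat K$.*

*Proof.* **An identity between the boundaries.** For $\xi\ge0$, let $\psi_\xi(x)=\sin(\sqrt\xi(1-x))/\sqrt\xi$, with $\psi_0(x)=1-x$. Then $|\psi_\xi|\le1$. Two integrations by parts give

$$
\frac d{dt}\Big(e^{-i\xi t}\int_0^1u\,\psi_\xi\,dx\Big)=-ie^{-i\xi t}\big(\theta-\Theta\cos\sqrt\xi\big) \tag{10}
$$

for smooth solutions. By mollifying the input and approximating $u_0$ by finite modal sums, (10) extends to all solutions (3), in distributions on $(0,\infty)$.

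**Nonnegative frequencies reach the output.** To prove (i), assume $J<\infty$. Constants solve (1), so after translating $u$, $K$ and $L$ we may assume $\Theta^*=0$.

Regard functions on $[0,T]$ as $T$-periodic. Write $\langle g\rangle_k$ for the Fourier coefficient at frequency $\xi_k=2\pi k/T$. Test (10) against

$$
\chi(t)=\min\{1,\ t/\sqrt T,\ (T-t)/\sqrt T\},\qquad 0\le t\le T .
$$

For $k\ge0$ this gives

$$
\langle\chi\theta\rangle_k=\cos\sqrt{\xi_k}\,\langle\chi\Theta\rangle_k-i\int_0^1\langle\dot\chi\,u(\cdot,x)\rangle_k\,\psi_{\xi_k}(x)\,dx .
$$

By Cauchy–Schwarz, Bessel's inequality and Lemma 5, the squared moduli of the last terms have sum at most

$$
\frac1T\int_0^T|\dot\chi|^2\|u\|^2dt\le\frac1{T^2}\int_0^T\|u\|^2dt=O(1/T).
$$

Also $|\cos\sqrt{\xi_k}|\le1$ and $\|\theta-\chi\theta\|_{\rm av}=O(T^{-1/4})$. Therefore

$$
\|P\theta\|_{\rm av}\le\|\Theta\|_{\rm av}+O(T^{-1/4}).
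$$

**Lower bound.** Lemma 1(a) now gives

$$
\sqrt{E_K(0)}\le\|\Theta\|_{\rm av}+\|d_K(\theta)\|_{\rm av}+O(T^{-1/4}).
$$

By admissibility and compactness of $L$, we have $\|d_K(\theta)\|_{\rm av}\to0$. Letting $T\to\infty$ proves (i).

**Convergence of the control law.** Put $E=E_K(\Theta^*)$. During hold $j$, with time measured from its start, $u=R_j+W(t)w_j$. By Lemma 2 and (2), the first $\tau$ time units of this hold contribute at most

$$
(\tau+\Pi)\,e_j,\qquad e_j=\big(\sqrt{E+1/j}+\sqrt2/j\big)^2,
$$

to the integral of $|\Theta-\Theta^*|^2$. They contribute at most $(\tau+\Pi)/j$ to the time spent outside $K$.

Let $T$ lie in stage $j+1$, so that $T\ge T_j$. By (8), Stage 0, the transfers and the terms containing $\Pi$ contribute $O(T/j)$ to both totals. Since $e_j\to E$ and $1/j\to0$, the input is admissible and $J\le E$. Together with (i), this proves (ii).

**Attainable optimizers.** Since $H$ is definite, the average of $|y-y^*|$ tends to zero exactly when $J=0$. Statement (iii) follows from (i), (ii) and Lemma 1(c). ∎

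### B. The Price of Quantization

Let $n=1$, normalize the quantization step to one, and take

$$
K_N=\{a+ib:\ a,b\in\mathbb Z,\ |a|,|b|\le N\},\qquad L=\operatorname{conv}K_N .
$$

A finite set is its own polynomial hull. Thus, unless $\Theta^*\in K_N$, no switching speed removes the error. Write

$$
d(z)=\operatorname{dist}(z,\mathbb Z+i\mathbb Z),\qquad D(z)=N-\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}.
$$

The following heuristic explains the comparison function used below and is not part of the proof. Where the envelope has a small typical value $U$, it touches $d^2$ on small discs around the lattice points. The capacity calculation familiar from perforated domains [4] suggests $\nabla^2 U\approx4\pi U/\log(1/U)$. Then $\log(1/U)$ should grow like $(9\pi D^2)^{1/3}$.

**Lemma 6.** *For $A>0$, put $q_j=e^{-Aj^{2/3}}$, $B=9\pi/(2A^2)$, and*

$$
h(\zeta)=\sum_{l\ge1}q_l\log\big|1-e^{-2\pi(\zeta-l)}\big| .
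$$

*Then $h$ is subharmonic on $\mathbb C$ and harmonic off $\Lambda=\{1,2,\dots\}+i\mathbb Z$. On each strip $\Sigma_j=\{|\operatorname{Re}\zeta-j|\le\frac12\}$, $j\ge1$, the function $h-q_j\log d$ is bounded. As $j\to\infty$, uniformly on $\Sigma_j$,*

$$
h(\zeta)=q_j\big[\log d(\zeta)+(B+o(1))\,j^{2/3}\big]. \tag{11}
$$

*Proof.* Each term is subharmonic, and is harmonic off $l+i\mathbb Z$. Since $\sum lq_l<\infty$, the tail of the series converges uniformly on compact sets. This proves the first assertion.

Let $\zeta\in\Sigma_j$. The logarithm with $l=j$ equals $\log d(\zeta)+O(1)$. For $l\ne j$ it equals

$$
2\pi\max\{l-\operatorname{Re}\zeta,0\}+O(e^{-\pi|l-j|}).
$$

Because $q_l/q_j\le e^{A|l-j|^{2/3}}$, the weighted errors sum to $O(q_j)$. Hence

$$
\frac{h(\zeta)}{q_j}=\log d(\zeta)+2\pi\sum_{s\ge1}\big(s+O(1)\big)\frac{q_{j+s}}{q_j}+O(1).
$$

Put $s=j^{1/3}\tau$. Then $(j+s)^{2/3}-j^{2/3}\to\frac23\tau$ locally uniformly in $\tau$. By concavity, this difference is always at least $\frac23\tau(1+\tau)^{-1/3}$. Dominated convergence for the Riemann sums gives

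$$
j^{-2/3}\sum_{s\ge1}\big(s+O(1)\big)\frac{q_{j+s}}{q_j}\longrightarrow\int_0^\infty\tau e^{-2A\tau/3}d\tau=\frac9{4A^2},
$$

which is (11). ∎

**Theorem 2.** *Let $n=1$ and fix $\delta>0$. As $D=D(\Theta^*)\to\infty$, uniformly over $N$ and $\Theta^*$ with $d(\Theta^*)\ge\delta$, the least error over admissible inputs for $K_N$ is*

$$
\min J=E_{K_N}(\Theta^*)=\exp\Big(-(1+o(1))\,(9\pi D^2)^{1/3}\Big).
$$

*Proof.* The first equality is Theorem 1. For the second, note that $B<A/2$ when $A^3>9\pi$, and $B>A/2$ when $A^3<9\pi$. Constants $C$ below depend only on $A$.

**Lower bound.** Let $A^3>9\pi$. We claim that

$$
h\le C\operatorname{dist}(\cdot,\Lambda)^2\quad\text{on }\mathbb C. \tag{12}
$$

Since $\log t\le t$,

$$
q_j\log d=\frac{q_j}2\log\frac{d^2}{q_j}-\frac A2j^{2/3}q_j\le\frac{d^2}2-\frac A2j^{2/3}q_j .
$$

By (11), $h\le d^2/2$ on $\Sigma_j$ for all large $j$. On each of the finitely many remaining strips with $j\ge1$, we have $h\le q_j\log d+C$, which is at most a constant times $d^2$. On $\operatorname{Re}\zeta\le\frac12$, the definition gives $h\le C(1-\operatorname{Re}\zeta)$, while $\operatorname{dist}(\zeta,\Lambda)\ge1-\operatorname{Re}\zeta\ge\frac12$. This proves (12).

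Since $K_N+N+1\subset\Lambda$, the function $C^{-1}h(z+N+1)$ is a subharmonic minorant of $d_{K_N}^2$. Rotating by a power of $i$, we may assume $D=N+\operatorname{Re}\Theta^*$. Then $\Theta^*+N+1\in\Sigma_j$ with $j=D+O(1)$. For large $D$, (F1), (11) and $d(\Theta^*)\ge\delta$ give

$$
E_{K_N}(\Theta^*)\ge C^{-1}q_j=\exp\big(-(A+o(1))D^{2/3}\big). \tag{13}
$$

**A barrier on a perforated square.** Now let $A^3<9\pi$. By (11), there is $j_0$ with $q_{j_0}<\frac14$ such that

$$
j\ge j_0,\quad\zeta\in\Sigma_j,\quad d(\zeta)^2\ge q_j\quad\Longrightarrow\quad h(\zeta)\ge q_j. \tag{14}
$$

From the open square $\{D(z)>j_0-\frac12\}$, remove the closed disc of radius $\sqrt{q_{D(w)}}$ about each of its lattice points $w$. Call the remaining domain $\Omega$. The function

$$
F(z)=\sum_{r=0}^3h(N+i^rz)
$$

is harmonic near $\overline\Omega$.

Each $z\in\overline\Omega$ lies in the closed unit cell centered at one of these lattice points $w$. Then $N+i^rz\in\Sigma_{j_r}$, where $j_r=N+\operatorname{Re}(i^rw)\ge D(w)$, with equality for some $r$. Moreover, $d(z)^2\ge q_{D(w)}\ge q_{j_r}$. By (14), all four terms of $F(z)$ are positive, and

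$$
F(z)\ge q_{D(w)} .
$$

**Upper bound.** On the circle about $w$ we have $E_{K_N}\le d^2=q_{D(w)}\le F$. On the outer boundary we have $D(w)=j_0$, so $E_{K_N}\le\frac12\le F/(2q_{j_0})$. Since $E_{K_N}$ is subharmonic and $2q_{j_0}<1$, the maximum principle gives

$$
E_{K_N}\le F/(2q_{j_0})\quad\text{on }\Omega .
$$

For large $D$, the condition $d(\Theta^*)\ge\delta$ places $\Theta^*$ in $\Omega$. By (11),

$$
E_{K_N}(\Theta^*)\le C\sup_{j\ge D-1/2}j^{2/3}q_j=\exp\big(-(A+o(1))D^{2/3}\big). \tag{15}
$$

Let $A$ tend to $(9\pi)^{1/3}$ from above in (13) and from below in (15). ∎

## V. Closed-Form Examples

**Phase-only actuation.** Let $K=L$ be the unit circle, so that $\widehat K$ is the closed disc. For $|\Theta^*|<1$, the input

$$
\theta(t)=\frac{\Theta^*+e^{-i\omega t}}{1+\overline{\Theta^*}e^{-i\omega t}}
$$

has modulus one, mean $\Theta^*$ and no positive frequencies. By (6), its periodic response has

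$$
J\le\frac{1-|\Theta^*|^2}{\cosh^2\sqrt\omega}.
$$

The factor that makes the probing signal of [1] large is what suppresses the ripple here.

Now remove an open arc from $K$, however short. The complement of $K$ becomes connected, so $\widehat K=K$. No optimizer in the open disc can then be held with zero error, although the convex hull has barely changed.

**Pulse-width modulation.** Let $K=\{-1,1\}$, $L=[-1,1]$ and $\Theta^*=x\in[-1,1]$. A real signal has equal power at positive and negative frequencies. Thus a $K$-valued $p$ with mean $m$ satisfies

$$
\|P(p-x)\|_{\rm av}^2=(m-x)^2+\tfrac12(1-m^2).
$$

Minimizing over $m\in[-1,1]$ and using Lemma 1(b),

$$
\min J=\begin{cases}\frac12-x^2,&|x|\le\frac12,\\[2pt](1-|x|)^2,&\frac12\le|x|\le1.\end{cases}
$$

In the first range, the optimal mean input is $2x$, not $x$. In the second, no switching improves on resting at the nearest level.

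**Two channels.** Let $L$ be the closed unit bidisc and $\Theta^*=0$. The circles $\{(\zeta,\zeta):|\zeta|=1\}$ and $\{(\zeta,\bar\zeta):|\zeta|=1\}$ are congruent in $\mathbb R^4$. For the first, $f(\zeta)=(\zeta,\zeta)$ in (5) gives $\min J=0$. For the second, a signal $p=(g,\bar g)$ with $|g|=1$ has $\|Pp\|_{\rm av}^2=1+|g_0|^2$, where $g_0$ is the mean of $g$. Hence $\min J=1$.

## VI. Conclusions

Under Assumption 1, modulation through a Schrödinger actuator enlarges the input set to its polynomial hull. Outside that hull, the plurisubharmonic envelope of the squared distance gives the exact mean-square error that remains. For a square quantizer and optimizers bounded away from its levels, this error is a stretched exponential of the distance to saturation, with exponent $2/3$ and constant $(9\pi)^{1/3}$.

The controller that attains the bound needs an exact model and noise-free measurements, and no convergence rate or robustness is claimed for it. For finite $K$, the lower bound covers instantaneous switching, but attainment uses brief continuous transitions. Whether instantaneous switching alone can attain the same value is not settled here.

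## References

[1] P. H. F. Biazetto, G. A. de Andrade, T. R. Oliveira, and M. Krstic. Extremum-seeking boundary control for Schrödinger-type PDEs. arXiv:2511.11994, 2025.

[2] P. H. F. Biazetto, G. A. de Andrade, T. R. Oliveira, and M. Krstic. Extremum seeking for static maps via boundary control of an Euler–Bernoulli PDE. arXiv:2611.39191, 2026.

[3] S. Bu and W. Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. *Trans. Amer. Math. Soc.*, 331:585–608, 1992.

[4] D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, vol. II. Pitman, 1982.

[5] P. Deift, C. S. Güntürk, and F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. arXiv:1001.5079, 2010.

[6] M. Guay and D. Dochain. Dual-mode extremum seeking for diffusion systems with boundary-cost feedback. arXiv:2611.06591, 2026.

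[7] M. Gugat and G. Leugering. $L^\infty$-norm minimal control of the wave equation: on the weakness of the bang-bang principle. *ESAIM Control Optim. Calc. Var.*, 14, 2008.

[8] F. M. Hante and S. Sager. Relaxation methods for mixed-integer optimal control of partial differential equations. *Comput. Optim. Appl.*, 55:197–225, 2013.

[9] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[10] T. R. Oliveira and M. Krstic. *Extremum Seeking through Delays and PDEs*. SIAM, 2022.

[11] E. A. Poletsky. Plurisubharmonic functions as solutions of variational problems. *Proc. Sympos. Pure Math.*, 52(1):163–171, 1991.

[12] J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[13] M. A. Whittlesey. Polynomial hulls and $H^\infty$ control for a hypoconvex constraint. *Math. Ann.*, 317, 2000.

[14] C. T. Yilmaz, M. Diagne, and M. Krstic. Unbiased extremum seeking for PDEs. arXiv:2403.16462, 2024.

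[15] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 21:660–667, 1976.
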